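# Which LLM response differences can be tested against a sampled null? A characterization for general responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Acharyya, Priebe and Helm (2025) test whether a query changes the response distribution of a language model by more than semantically irrelevant rewordings do. They treat yes/no responses with uniformly distributed null parameters, and leave open the distribution-free problem for general responses. We determine when that problem can be solved, and how many rewordings it takes.

Let differences be measured by any class of bounded judges of the response. The number of rewordings needed at level $\alpha$ is of the order of a star number of the class divided by $\alpha$. A rank test attains this, and exact knowledge of the sampled response distributions does not help. The star number is finite at every separation if and only if the class has finite order width at every scale. For yes/no judges, this means that all judges are thresholds of finitely many scores. For every other yes/no class, including linear probes of a planar embedding, no valid test has worst-case power above $\alpha$, at any budget.

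For yes/no classes of width $w$, the star number at separation $\delta<1/2$ lies between $(1+\delta\log w)^{c/\delta}$ and $3w/\delta$, and both bounds are sharp up to the constants. Hence a polynomial budget suffices exactly when the width is polynomial. The energy distance in dimension $s$ requires a budget of $\exp(\Theta(\delta^{-2s/(s+1)}))$.

## 1 Introduction

Suppose a user asks a language model "Why was R.A. Fisher a great statistician?" and wants to know whether replacing "statistician" by "geneticist" changes the answers. A two-sample test is of little use, because deleting the periods in "R.A." changes the answers too. Acharyya et al. (2025) therefore compare the new query with a sample of rewordings of the original. For yes/no answers, the rewordings span an interval of probabilities, and the test asks whether the new query falls outside it.

The question above, however, is answered in free text. A natural extension is to fix some *judges* of the text and ask whether any judge scores the new query outside the range spanned by the rewordings. A judge might check whether the answer exceeds 100 words, whether it mentions heredity, or whether its embedding lies in a given half-space.

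To see what can go wrong, suppose each rewording has its own style, so that its embedded answers concentrate at its own point of a circle. Then every rewording is separated from all the others by a half-plane. Finding a half-plane that separates the new query is no evidence of anything. With a single judge this cannot happen, since only the highest and the lowest rewording can stand out.

We show that the number of response distributions that can stand out simultaneously determines how many rewordings any test needs (Theorems 1 and 2). The main work is to understand this number, which involves all mixtures of responses. It turns out to be governed by the **width** of the judge class. For yes/no judges, this is the largest number of judges none of which logically implies another.

- A class of bounded judges can be tested if and only if its width is finite at every scale (Theorem 3).
- For yes/no judges, we find the extreme costs at every width and every separation below $1/2$ (Theorems 4 and 5). In particular, polynomial budget is equivalent to polynomial width.
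- The energy distance, which Acharyya et al. explore as a route to general responses, has exponential cost even for one-dimensional embeddings (Theorem 6).

Width thus plays the role for a sampled null that VC dimension plays for ordinary two-sample comparisons. Half-planes have VC dimension three and infinite width.

### 1.1 Problem Statement

A query $q$ induces a distribution $F_q$ on a response space $\mathcal X$, and each call to the model returns an independent draw from it. The user samples rewordings $q_1,q_2,\dots$ of a base query independently. Their response distributions $F_1,F_2,\dots$ are then i.i.d. from an unknown law $G$. Queries are strings, so $G$ is discrete, and we write $\mathcal F_0$ for its set of atoms. We assume nothing else about $G$. The test query $q'$ has response distribution $F'$.

A *judge* is a measurable function $h:\mathcal X\to[0,1]$, and $F(h)=\int h\,dF$. Fix a nonempty class $\mathcal H$ of judges. The discrepancy of $F'$ from a set $\mathcal F$ of distributions is

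$$
\rho(F',\mathcal F)=\sup_{h\in\mathcal H,\ \sigma=\pm1}\ \inf_{F\in\mathcal F}\ \sigma\big(F'(h)-F(h)\big).
$$

For a separation $\delta\in(0,1)$ we test

$$
H_0:\ F'\text{ is an independent draw from }G
\qquad\text{vs.}\qquad
H_\delta:\ \rho(F',\mathcal F_0)>\delta. \tag{1}
$$

For binary responses, $H_\delta$ says that the Bernoulli parameter of $q'$ is more than $\delta$ outside the null interval of Acharyya et al.

The null hypothesis says that $q'$ behaves like one more sampled rewording. Some such averaging is unavoidable without assumptions on $G$. Any $F'$ can be added to $\mathcal F_0$ with a mass too small to be noticed, so a test with level $\alpha$ for every $G$ and every individual $F'\in\mathcal F_0$ has power at most $\alpha$. Acharyya et al. obtain individual guarantees by assuming that $G$ is uniform on an interval.

They also formulate the problem with a nearest-neighbor discrepancy. In our notation this is

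$$
\bar\rho(F',\mathcal F)=\inf_{F\in\mathcal F}d_{\mathcal H}(F',F),\qquad d_{\mathcal H}(F',F)=\sup_{h\in\mathcal H}|F'(h)-F(h)|.
$$

Since $\bar\rho\ge\rho$, all our lower bounds apply to that version too. Remark 1 gives its characterization.

**Notation.** We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless marked. The letters $c,C$ denote positive constants, absolute unless stated otherwise. A *yes/no judge* takes values in $\{0,1\}$ and is identified with the set of responses it accepts. We assume that the suprema in our statistics are measurable, which is automatic for countable $\mathcal X$.

## 2 Preliminaries

### 2.1 The testing framework

Fix a level $0<\alpha\le1/4$. A test with budget $\nu$ makes at most $\nu$ calls to the model. Each call goes to $q'$, to a rewording already drawn, or to a fresh one. The choices and the decision may depend on past responses and on external randomness, but not on the text of the queries.

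**Definition 1.** A test is *valid* if it rejects with probability at most $\alpha$ under $H_0$, for every $G$. Its *worst-case power* at separation $\delta$ is the infimum of its rejection probability over all $(G,F')$ satisfying $H_\delta$.

**Definition 2.** Let $\nu^*(\delta)\le\infty$ be the least budget of a valid test with worst-case power at least $0.9$. The class $\mathcal H$ is *testable* if $\nu^*(\delta)<\infty$ for every $\delta$.

### 2.2 Statistical methods for generative models

Gao et al. (2025) and Rauba et al. (2025) compare two distributions of generated text under the simple null of equality. Yang et al. (2026) argue empirically that the effect of an edit should be compared with a reference distribution of paraphrases. Helm and Priebe (2026) give a permutation test for a difference in mean preference when both queries are reworded. These papers do not address which differences in general responses are detectable against a sampled null.

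### 2.3 Testing against a sampled null

Our test is a conformal outlier test (Vovk et al., 2005; Bates et al., 2023). Its analysis counts extreme sample points, as in Efron (1965) and in scenario optimization (Calafiore and Campi, 2005). The lower bound in Theorem 2 uses the rare-atom construction of Ehrenfeucht et al. (1989). These classical tools reduce (1) to a combinatorial question, which Theorems 3–5 answer.

### 2.4 Stars and unavoidable patterns

Our star number is a margin version, over mixtures of responses, of the star number of Hanneke and Yang (2015). It is also an unordered relative of the convexified packing number of Artstein et al. (2004).

Balogh and Bollobás (2005) showed that every large set system has a large trace consisting of singletons, of co-singletons, or of a chain. A recent preprint (*Shattering, Stars, and Thresholds*, 2026) obtains such patterns of polynomial order when the VC dimension is fixed. These results do not answer our question, because a chain is harmless for testing and may be the only large pattern present. This happens for half-planes through the origin, which are nevertheless untestable.

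Our quantitative bounds assume nothing about VC dimension. Their proofs use the comb lemma of Chudnovsky et al. (2023), which builds on work of Tomon and of Pach and Tomon, and the product potential used in that paper. The new ingredients are Lemmas 3 and 6.

## 3 Methodology

Write $q_{m+1}=q'$ and $F_{m+1}=F'$. The test scores each query by its empirical discrepancy from all the others.

**Algorithm 1** RankTest$(\mathcal H,q',\alpha,m,r)$

1. Sample rewordings $q_1,\dots,q_m$.
2. For each $i\in[m+1]$, obtain $r$ responses to $q_i$, with empirical distribution $\hat F_i$.
3. Compute $T_i=\rho(\hat F_i,\{\hat F_j:j\ne i\})$ for each $i\in[m+1]$.
4. Reject if $\#\{i:T_i\ge T_{m+1}\}\le\alpha(m+1)$.

The budget is $(m+1)r$. We also consider the *threshold test*, which follows Acharyya et al. in rejecting when $T_{m+1}>\epsilon$.

## 4 Theoretical Results

Proofs are in the Appendix.

**Definition 3.** Distributions $P_1,\dots,P_N$ on $\mathcal X$ form a *$\delta$-star* if for each $i$ there are $h_i\in\mathcal H$ and $\sigma_i=\pm1$ with

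$$
\sigma_i\big(P_i(h_i)-P_j(h_i)\big)>\delta\qquad\text{for all }j\ne i.
$$

The *star number* $\mathfrak s_\delta\le\infty$ is the supremum of the sizes of $\delta$-stars.

### 4.1 Control over size and power

**Theorem 1.** Let $0<\epsilon<\delta$ and $m,r\ge1$.

1. The rank test is valid.
2. Under $H_0$, the threshold test rejects with probability at most $\mathfrak s_\epsilon/(m+1)$.
3. If $m+1\ge\mathfrak s_\epsilon/\alpha$, both tests have worst-case power at least $1-me^{-r(\delta-\epsilon)^2}$ at separation $\delta$.

Consistency against a fixed alternative does not need a finite star number.

**Corollary 1.** Suppose the empirical distribution of $r$ draws from any $F$ converges to $F$ in probability in $d_{\mathcal H}$. This holds for every $\mathcal H$ when $\mathcal X$ is countable. If $m,r\to\infty$ and $\log m=o(r)$, the power of the rank test tends to one for every $(G,F')$ with $\rho(F',\mathcal F_0)>0$.

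So an exactly valid and consistent test always exists for free text. The remaining question is whether any budget fixed in advance can guarantee its power.

### 4.2 The ideal test

An *ideal* test is told $F_1,\dots,F_m$ and $F'$ exactly. It can simulate any test with budget $m$.

**Theorem 2.** Suppose a valid ideal test with $m$ rewordings has worst-case power at least $\pi$ at separation $\delta$. If $\mathfrak s_\delta=\infty$, then $\pi\le\alpha$. If $\pi>e\alpha$, then

$$
m+1\ \ge\ \frac{\pi\,(\mathfrak s_\delta-1)}{e\,\alpha}.
$$

For power near one and large star numbers, Theorems 1 and 2 determine the number of rewordings to within a factor of about $e$ and an arbitrarily small change in separation.

**Corollary 2.** For every class of judges,

$$
\frac{\mathfrak s_\delta-1}{4\alpha}-1\ \le\ \nu^*(\delta)\ \le\ \frac{C\,\mathfrak s_{\delta/2}}{\alpha\delta^2}\log\frac{\mathfrak s_{\delta/2}}{\alpha}.
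$$

**Remark 1.** These four results also hold with $\bar\rho$ in place of $\rho$. The star number is then replaced by the packing number $\mathfrak n_\delta$, the supremum of the sizes of sets of distributions at pairwise $d_{\mathcal H}$-distance above $\delta$. For binary responses the threshold test becomes that of Acharyya et al. Its rejection probability under $H_0$ is therefore at most $\lceil1/\epsilon\rceil/(m+1)$, for every $G$ and every $r$.

### 4.3 Which classes are testable

**Definition 4.** For $\gamma\ge0$, the *width at scale $\gamma$*, written $w_\gamma$, is the supremum of all $n$ for which there are $h_1,\dots,h_n\in\mathcal H$ with

$$
\sup_x\big(h_i(x)-h_j(x)\big)>\gamma\qquad\text{for every ordered pair }i\ne j.
$$

For yes/no judges and $\gamma<1$, this is the ordinary width $w$, the supremum of the sizes of antichains under inclusion. Unlike the star number, width is checked on two judges and one response at a time.

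**Theorem 3.** For every class of judges:

1. If $0\le\gamma<\delta$, then $\mathfrak s_\delta\le2\lceil1/(\delta-\gamma)\rceil\,w_\gamma$.
2. If $w_\gamma=\infty$, then $\mathfrak s_\delta=\infty$ for every $\delta<\gamma/2$.

Consequently, $\mathcal H$ is testable if and only if $w_\gamma<\infty$ for every $\gamma>0$.

**Corollary 3.** A class of yes/no judges satisfies exactly one of the following.

1. It is a union of finitely many chains, and it is testable.
2. For every $\delta<1/2$, every valid test with finite budget has worst-case power at most $\alpha$.

For countable $\mathcal X$, the first case holds exactly when there are finitely many real scores $g_1,\dots,g_w$ such that every judge has the form $\{g_a>u\}$ or $\{g_a\ge u\}$.

### 4.4 The budget as a function of width

**Theorem 4.** Let $2\le w<\infty$ and $0<\delta<1/2$. Every class of yes/no judges of width $w$ satisfies

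$$
(1+\delta\log w)^{c/\delta}\ \le\ \mathfrak s_\delta\ \le\ \frac{3w}{\delta}.
$$

For each $w$, one class of width $w$ has $\mathfrak s_\delta\le(1+\delta\log w)^{C/\delta}$ for all such $\delta$. Another has $\mathfrak s_\delta\ge w/(3\delta)$ for all such $\delta$.

A wide class can therefore be inexpensive at large separations. Every class costs a power of its width once $\delta$ is of order $1/\log w$, and this order cannot be improved. The best exponent at that order is one half.

**Theorem 5.** For every $\eta>0$ there is $c_\eta>0$ such that every class of yes/no judges of width $2\le w<\infty$ satisfies

$$
\mathfrak s_\delta\ge w^{1/2-\eta}\qquad\text{whenever }\delta\le c_\eta/\log w.
$$

For each square $w\ge4$, some class of width $w$ has $\mathfrak s_\delta\le13\sqrt w/\delta^2$ for all $\delta<1/2$.

**Corollary 4.** Fix $\alpha$, and let $(\mathcal H_n)_{n\ge2}$ be classes of yes/no judges. Their optimal budgets are bounded by a polynomial in $n$ and $1/\delta$ if and only if their widths are bounded by a polynomial in $n$.

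## 5 Examples

### 5.1 The energy distance

Let $\mathcal X\subset\mathbb R^s$ be a cube of diameter $1/2$. The energy distance is

$$
\mathcal E(F,F')=2\,\mathbb E|X-Y|-\mathbb E|X-\tilde X|-\mathbb E|Y-\tilde Y|,
$$

where $X,\tilde X\sim F$ and $Y,\tilde Y\sim F'$ are independent. Let $\mathcal H$ consist of all judges satisfying $|F(h)-F'(h)|\le\sqrt{\mathcal E(F,F')}$ for all $F,F'$.

**Theorem 6.** For this class, $d_{\mathcal H}=\sqrt{\mathcal E}$. For fixed $s$ and $\alpha$, under either $\rho$ or $\bar\rho$,

$$
\log\nu^*(\delta)=\Theta\big(\delta^{-2s/(s+1)}\big)\qquad\text{as }\delta\to0.
$$

The smallest separation that a budget $\nu$ can guarantee to detect is thus of order $(\log\nu)^{-(s+1)/(2s)}$.

### 5.2 Revisiting the motivating example

For small $\delta$, the user's options compare as follows.

| Judges | Star number $\mathfrak s_\delta$ |
|---|---|
| One nonconstant yes/no question | $2$ |
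| $w$ logically independent yes/no questions | $2w$ |
| All thresholds of $w$ freely varying real scores | $\Theta(w/\delta)$ |
| Energy distance on a cube in $\mathbb R^s$ | $\exp\Theta(\delta^{-2s/(s+1)})$ |
| Half-spaces in $\mathbb R^s$, $s\ge2$ | $\infty$ |
| All yes/no questions about a string | $\infty$ |

For the first two rows, a judge and a sign can serve only one member of a star, so in general

$$
\mathfrak s_\delta\le2|\mathcal H|. \tag{2}
$$

Equality follows for $\delta<1/2$ by making one verdict certain and all the others fair coins. The third row is established in the proof of Theorem 4. The last two classes contain infinite antichains.

Under the nearest-neighbor discrepancy $\bar\rho$, a yes/no class is testable only if it is finite. Indeed, an infinite class distinguishes infinitely many responses, whose point masses are at mutual distance one. Passing from the null set to its range, as Acharyya et al. do in the binary case, is therefore essential even for the thresholds of a single score.

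## 6 Discussion

The results suggest a design rule. A user who wants guaranteed power should select a short list of scores in advance, such as length, sentiment or a rubric grade. The thresholds on those scores may be chosen after seeing the data. With $w$ scores, $O(w/(\alpha\delta))$ rewordings suffice, each with $O(\delta^{-2}\log(w/(\alpha\delta)))$ replicates. Corollary 3 says that every testable yes/no class has this form.

The lower bounds concern the worst $G$, and a particular model may be easier. The rank test benefits from this automatically. Suppose $H_\delta$ holds and every $\hat F_i$ is within $\delta/8$ of $F_i$ in $d_{\mathcal H}$. Then $T_{m+1}>3\delta/4$, and the rewordings with $T_j\ge T_{m+1}$ give a $\delta/2$-star inside $\mathcal F_0$. So only the stars present among the actual rewordings matter. We have run no experiments, and measuring those stars for real models would be informative.

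Two quantitative gaps remain. Our bounds on the total budget, as opposed to the number of rewordings, differ by the number of replicates. Also, Theorems 4 and 5 cover only yes/no judges. For real-valued judges we characterize testability by width, but do not determine the least star number at a given width.

## 7 Appendix: Proofs of results

### 7.1 Size, power and the ideal test

**Proof of Theorem 1.** Under $H_0$, the scores $T_1,\dots,T_{m+1}$ are exchangeable. At most $\alpha(m+1)$ indices $j$ satisfy $\#\{i:T_i\ge T_j\}\le\alpha(m+1)$. This proves part 1.

Deleting elements from the second argument of $\rho$ can only increase it. So the empirical distributions with $T_i>\epsilon$ form an $\epsilon$-star, and always

$$
\#\{i:T_i>\epsilon\}\le\mathfrak s_\epsilon. \tag{3}
$$

Exchangeability gives part 2.

Under $H_\delta$, fix $h$ and $\sigma$ with $\sigma(F'(h)-F(h))>\delta$ for all $F\in\mathcal F_0$. Given $F_j$, the quantity $\sigma(\hat F_{m+1}(h)-\hat F_j(h))$ is a sum of $2r$ independent terms, each in an interval of length $1/r$. By Hoeffding's inequality, it is at most $\epsilon$ with probability at most $e^{-r(\delta-\epsilon)^2}$. A union bound gives $T_{m+1}>\epsilon$ with the stated probability. On that event the rank test also rejects, by (3). For $\bar\rho$ the proof is the same, with $h$ and $\sigma$ allowed to depend on $F_j$. ∎

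**Proof of Corollary 1.** Choose $0<\epsilon<\delta<\rho(F',\mathcal F_0)$. The preceding Hoeffding bound gives $\mathbb P[T_{m+1}>\epsilon]\to1$.

If $F_j=F_1$ for some $j\in\{2,\dots,m\}$, then $T_1\le d_{\mathcal H}(\hat F_1,\hat F_j)$ for the first such $j$. Hence

$$
\mathbb P[T_1>\epsilon]\le\sum_{F\in\mathcal F_0}G(F)\Big\{(1-G(F))^{m-1}+2\,\mathbb P\big[d_{\mathcal H}(\hat F,F)>\epsilon/2\big]\Big\},
$$

where $\hat F$ is the empirical distribution of $r$ draws from $F$. The right side tends to zero by dominated convergence. By symmetry and Markov's inequality, the fraction of $j\in[m]$ with $T_j>\epsilon$ tends to zero in probability. So the rank test rejects with probability tending to one. ∎

**Proof of Theorem 2.** The case $\mathfrak s_\delta=1$ is trivial. Let $P_1,\dots,P_N$ be a $\delta$-star with $N\ge2$. Let $G$ give mass $p_i\in(0,1)$ to $P_i$, and let $G_i$ be $G$ conditioned to avoid $P_i$. The pair $(G_i,P_i)$ satisfies $H_\delta$.

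Under $H_0$, consider the event that $F'=P_i$ and none of $F_1,\dots,F_m$ equals $P_i$. It has probability $p_i(1-p_i)^m$. Conditionally on it, the input of the test has exactly its law under $(G_i,P_i)$. These events are disjoint, so

$$
\alpha\ge\pi\sum_{i=1}^Np_i(1-p_i)^m. \tag{4}
$$

Uniform weights give $\alpha\ge\pi(1-1/N)^m$. Letting $N\to\infty$ proves the first claim.

If $N\ge m+1$, the same inequality gives $\pi\le e\alpha$. So $\pi>e\alpha$ forces $N\le m$. We may then take $p_i=1/(m+1)$ for $i<N$, and (4) yields $\alpha\ge\pi(N-1)/(e(m+1))$. For $\bar\rho$, use a packing in place of a star. ∎

**Proof of Corollary 2.** For the lower bound, apply Theorem 2 with $m=\nu$ and $\pi=0.9>e/4$. For the upper bound, apply Theorem 1 with $\epsilon=\delta/2$, $m+1=\lceil\mathfrak s_{\delta/2}/\alpha\rceil$ and $r=\lceil4\delta^{-2}\log(10m)\rceil$. ∎

### 7.2 Testability

**Lemma 1.** Let $0\le\gamma<\delta$. Every $\delta$-star splits into at most $2\lceil1/(\delta-\gamma)\rceil$ groups, each with a common sign $\sigma$, such that

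$$
\sigma P_i(h_i-h_j)>\gamma\qquad\text{for all distinct }i,j\text{ in a group.}
$$

*Proof.* Cover $[0,1]$ by intervals of length $\delta-\gamma$. Group the indices by sign and by the interval containing $P_i(h_i)$. Within a group,

$$
\sigma P_i(h_i-h_j)=\sigma\big(P_i(h_i)-P_j(h_j)\big)+\sigma\big(P_j(h_j)-P_i(h_j)\big)>-(\delta-\gamma)+\delta. \qquad∎
$$

**Proof of Theorem 3.** The judges in each group of Lemma 1 satisfy Definition 4, whichever the sign. This proves part 1.

For part 2, fix $N\ge2$ and choose $\tau>0$ with $(\gamma-\tau)/2-\tau>\delta$. Take a very long sequence of judges as in Definition 4. For $i<j$, choose responses $x_{ij}$ and $y_{ij}$ with

$$
h_i(x_{ij})-h_j(x_{ij})>\gamma,\qquad h_j(y_{ij})-h_i(y_{ij})>\gamma.
$$

Round all values of the judges down to multiples of $\tau$. Color each triple of indices by the table of rounded values of its three judges at its six responses. Ramsey's theorem gives a monochromatic set of size $2N+1$, which we relabel $[2N+1]$.

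There are now numbers $a_1,\dots,a_5$ such that the rounded value of $h_l(x_{ij})$ is $a_1,a_2,a_3,a_4$ or $a_5$ according as

$$
l<i,\qquad l=i,\qquad i<l<j,\qquad l=j,\qquad l>j.
$$

For $l\notin\{i,j\}$ this is immediate. For $l\in\{i,j\}$, note that the pair $(2,4)$ occurs in each of the three possible positions within a triple, so the corresponding table entries agree. Define $b_1,\dots,b_5$ from the $y_{ij}$ in the same way. Then $a_2-a_4>\gamma-\tau$ and $b_4-b_2>\gamma-\tau$.

Keep only the $N$ judges with even index. Call $(u,v,z)$ *available* if, for each even $i$, some distribution $P_i$ gives the rounded judge $h_l$ mean $u$ for even $l<i$, mean $v$ for $l=i$, and mean $z$ for even $l>i$. Convex combinations of available triples are available. Point masses give the following triples.

| Response | Triple | Response | Triple |
|---|---|---|---|
| $x_{i,i+1}$ | $(a_1,a_2,a_5)$ | $x_{i-1,i}$ | $(a_1,a_4,a_5)$ |
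| $x_{i,2N+1}$ | $(a_1,a_2,a_3)$ | $x_{1,i}$ | $(a_3,a_4,a_5)$ |
| $y_{i-1,i}$ | $(b_1,b_4,b_5)$ | $y_{i,i+1}$ | $(b_1,b_2,b_5)$ |

We claim that there are a number $\mu$ and two available triples with the following properties. The outer entries of the first are at most $\mu$. The outer entries of the second are at least $\mu$. The middle entry of the first exceeds that of the second by more than $\gamma-\tau$.

*Case I: $a_1\le a_5$.* Let $\mu$ be the median of $a_1,a_3,a_5$. Use $(a_1,a_2,\min\{a_3,a_5\})$ and $(\max\{a_1,a_3\},a_4,a_5)$.

*Case II: $b_1\ge b_5$.* Reversing the order of the indices replaces $(a_1,\dots,a_5)$ by $(b_5,\dots,b_1)$, which gives Case I.

*Case III: $a_1>a_5$ and $b_1<b_5$.* Choose $\lambda\in(0,1)$ with $\lambda a_1+(1-\lambda)b_1=\lambda a_5+(1-\lambda)b_5$, and call this value $\mu$. In each half of the table, mix the first and third rows with weights $\lambda$ and $1-\lambda$.

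This proves the claim. Either the first middle entry exceeds $\mu+(\gamma-\tau)/2$, or the second is below $\mu-(\gamma-\tau)/2$. The corresponding $N$ distributions form a star for the rounded judges with that margin. Undoing the rounding costs at most $\tau$, so $\mathfrak s_\delta\ge N$. This proves part 2. The final statement follows from Corollary 2. ∎

**Proof of Corollary 3.** By Dilworth's theorem, a partial order of finite width $w$, whether finite or infinite, is a union of $w$ chains. Conversely, a union of $w$ chains has width at most $w$. If the width is finite, apply Theorem 3. Otherwise $w_\gamma=\infty$ for every $\gamma<1$, and Theorems 3 and 2 give the second case.

A chain defines a total preorder on $\mathcal X$, with $x\preceq y$ when every set of the chain containing $x$ contains $y$. On a countable set, this preorder is represented by a bounded real score. Each set of the chain is upward closed, and hence is a strict or weak threshold of that score. Conversely, the thresholds of one score form a chain. ∎

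### 7.3 Combs in antichains

Throughout, $\mathcal B$ is a finite nonempty antichain of yes/no judges. Write $h^+=h$ and $h^-=\mathcal X\setminus h$.

An *$L$-comb* of sign $\sigma$ and length $t$ in $\mathcal B$ consists of nonempty *blocks* $B_1,\dots,B_t\subseteq\mathcal B$ and *witnesses* $S_1,\dots,S_t\subseteq\mathcal X$, with $|S_a|\le L$, such that

$$
\text{for }h\in B_a,\qquad S_b\subseteq h^\sigma\iff b=a.
$$

The blocks are necessarily disjoint. Let $t_L^\sigma(\mathcal B)$ be the largest length of such a comb. It is at least one, using an empty witness. Put $\kappa_L(\mathcal B)=t_L^+(\mathcal B)\,t_L^-(\mathcal B)$.

**Lemma 2.**

1. If $\mathcal B\subseteq\mathcal H$ and $L\delta<1$, then $\mathfrak s_\delta\ge\max_\sigma t_L^\sigma(\mathcal B)\ge\sqrt{\kappa_L(\mathcal B)}$.
2. If $B_1,\dots,B_t$ are the blocks of a $k$-comb in $\mathcal B$, then $\kappa_{L+k}(\mathcal B)\ge\sum_a\kappa_L(B_a)$.

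*Proof.* In a comb of length at least two, all witnesses are nonempty. Let $P_a$ be uniform on $S_a$ and pick $h_a\in B_a$. Then $P_a(h_a^\sigma)=1$, while $P_b(h_a^\sigma)\le1-1/L$ for $b\ne a$. This proves part 1.

For part 2, let the $k$-comb have sign $\sigma$. Take a longest $L$-comb of sign $\sigma$ in each $B_a$, and add $S_a$ to each of its witnesses. Together these form an $(L+k)$-comb, so $t^\sigma_{L+k}(\mathcal B)\ge\sum_at_L^\sigma(B_a)$. Also $t^{-\sigma}_{L+k}(\mathcal B)\ge\max_at_L^{-\sigma}(B_a)$. Multiply the two inequalities. ∎

The next lemma is the key step. It finds a large subfamily whose members are each nearly identified by a bounded number of responses, which are either accepted in every case or rejected in every case.

**Lemma 3.** Let $K\ge2$ be an integer, let $k=\lceil8K\log K\rceil$, and suppose $n=|\mathcal B|\ge4K$. There are a sign $\sigma$ and a subfamily $\mathcal C\subseteq\mathcal B$ with $|\mathcal C|\ge n/4$ such that every $h\in\mathcal C$ has a set $S\subseteq h^\sigma$ with

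$$
|S|\le k,\qquad\#\{g\in\mathcal C:S\subseteq g^\sigma\}\le n/K.
$$

*Proof.* Suppose not, and put $\xi=1/(8K)$. Take any subfamily $\mathcal C$ of size at least $n/4$. It contains a member $h$ for which no such $S$ exists with $\sigma=+$.

Start with $S=\emptyset$, and let $U$ be the set of members of $\mathcal C$ containing $S$. While some $x\in h$ is missed by more than $\xi|U|$ members of $U$, add $x$ to $S$ and update $U$. After $k$ steps we would have $|U|\le(1-\xi)^kn\le n/K$, contrary to the choice of $h$. So the process stops earlier, with $|U|>n/K$. At that point, every $x\in h$ is missed by at most $\xi|U|$ members of $U$.

Apply this to $\mathcal B$, remove $U$, and repeat until fewer than $n/4$ members remain. We obtain fewer than $K$ disjoint subfamilies $U_a$, covering more than $3n/4$ members, and judges $h_a$ such that

$$
\#\{g\in U_a:x\notin g\}\le\xi|U_a|\qquad\text{for all }x\in h_a. \tag{5}
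$$

Now do the same with $\sigma=-$, starting from $\mathcal B$ with only the judges $h_a$ deleted. We obtain fewer than $K$ disjoint subfamilies $V_b$, covering more than $n-K-n/4\ge n/2$ members. We also obtain judges $h'_b$, different from every $h_a$, such that

$$
\#\{g\in V_b:x\in g\}\le\xi|V_b|\qquad\text{for all }x\notin h'_b. \tag{6}
$$

The sizes of the two unions imply $\sum_{a,b}|U_a\cap V_b|>n/4$.

Since $\mathcal B$ is an antichain, for each $a,b$ there is $x\in h_a\setminus h'_b$. Every member of $U_a\cap V_b$ either misses or contains $x$. So (5) and (6) give $|U_a\cap V_b|\le\xi(|U_a|+|V_b|)$. Summing over $a$ and $b$ gives at most $2\xi Kn=n/4$, a contradiction. ∎

We use the following result of Chudnovsky et al. (2023, statement 2.1).

> **Comb lemma.** Let $0<\theta<1$ and $\Gamma,\Delta>0$. In a finite bipartite graph with parts $A,B$, suppose every vertex of $B$ has a neighbor, and every vertex of $A$ has at most $\Delta$ neighbors. Suppose $|B|>C_\theta\Gamma^\theta\Delta^{1-\theta}$, where $C_\theta=3^{\theta+1}/(3/2-(3/2)^\theta)$. Then for some $t\ge1$ there are $v_1,\dots,v_t\in A$ and disjoint $B_1,\dots,B_t\subseteq B$, each of size at least $\Gamma t^{-1/\theta}$, such that $v_a$ is adjacent to all of $B_a$ and to none of $B_b$ for $b\ne a$.

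**Lemma 4.** For each $\theta\in(0,1)$ there are integers $K,k\ge2$ with the following properties.

1. Every antichain of size $n\ge2$ has a $k$-comb of some length $t\ge2$ whose blocks have sizes between $nt^{-1/\theta}$ and $\max\{1,n/K\}$.
2. If $\ell\ge0$ is an integer and $|\mathcal B|\le K^\ell$, then $\kappa_{k\ell}(\mathcal B)\ge|\mathcal B|^\theta$.

*Proof.* Choose $K\ge2$ with $K^{1-\theta}>4C_\theta$, and take $k$ from Lemma 3. Note that $k\ge4K$.

If $n<4K$, use all $n$ singleton blocks with sign $+$. The witness of $h$ consists of one element of $h\setminus g$ for each other member $g$.

If $n\ge4K$, apply Lemma 3. Join each of its sets $S$ to those $g\in\mathcal C$ with $S\subseteq g^\sigma$. The comb lemma applies with $\Gamma=n$ and $\Delta=n/K$. The resulting blocks satisfy $nt^{-1/\theta}\le|B_a|\le n/K$, which forces $t\ge2$. This proves part 1.

Part 2 is trivial when $|\mathcal B|=1$. Otherwise $\ell\ge1$, and the blocks from part 1 have size at most $K^{\ell-1}$. Induction on $\ell$ and Lemma 2 give $\kappa_{k\ell}(\mathcal B)\ge t\,(|\mathcal B|t^{-1/\theta})^\theta=|\mathcal B|^\theta$. ∎

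For larger separations we need long combs with witnesses of bounded size.

**Lemma 5.** For every integer $u\ge2$, an antichain with at least $2^{2u^4}$ members has a $2$-comb of length $u$.

*Proof.* Enumerate the members as $h_1,h_2,\dots$. For each $i$, take a minimal finite set $S_i\subseteq h_i$ contained in no other member.

Suppose some $|S_i|\ge u$. By minimality, each $x\in S_i$ has a member $g_x$ that contains $S_i\setminus\{x\}$ and misses $x$. The blocks $\{g_x\}$ with witnesses $\{x\}$ form a $1$-comb of sign $-$.

Otherwise, number the elements of each $S_i$. Color a pair $i<j$ by the number of an element of $S_i\setminus h_j$ together with the number of an element of $S_j\setminus h_i$. There are at most $u^2$ colors. By the standard Ramsey bound, $(u^2)^{u^3}\le2^{2u^4}$ members suffice for a monochromatic set of size $u$. Within that set, one element of $S_i$ excludes all later members, and one excludes all earlier members. This gives a $2$-comb of sign $+$. ∎

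**Lemma 6.** Take $k$ from Lemma 4 with $\theta=1/2$. There is an absolute constant $C_1$ such that, for all integers $u\ge2$ and $\ell\ge0$, every antichain of size $n$ satisfies

$$
\kappa_{k\ell}(\mathcal B)\ge\min\big\{u^\ell,\ \sqrt{n/M^\ell}\big\},\qquad\text{where }M=e^{C_1u^5}.
$$

*Proof.* We first show that if $n>M$, there is a $k$-comb of some length $t\ge u$ whose blocks have size at least $n/(Mt^2)$. Put

$$
D=2u^4,\qquad Z=2\big(2^D(k2^{D+1}+1)^2\big)^u,
$$

and choose $C_1$ so that $M\ge2u^{2D}Z$ for all $u\ge2$.

Apply part 1 of Lemma 4 to $\mathcal B$ and keep two of the blocks. Apply it to each of those, again keeping two blocks, and continue for $D$ levels. As long as all combs so far have length less than $u$, every block has size at least $nu^{-2D}\ge2$. If we meet a comb of length at least $u$, the first such comb has the required block sizes.

Otherwise we finish with $2^D$ disjoint blocks, each of size at least $nu^{-2D}$. Let $Y$ be the union of the witnesses of all blocks kept along the way, so that $|Y|\le k2^{D+1}$. Choose one member uniformly from each final block. Any two chosen members lie in different blocks of a common comb, so their traces on $Y$ are incomparable.

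By Lemma 5, these traces contain a $2$-comb of length $u$, which we may take to have singleton blocks. Record its sign, the $u$ final blocks involved, and its $u$ witnesses, which are subsets of $Y$. There are at most $Z$ possible records, so one occurs with probability at least $1/Z$. Fix that record.

The comb condition restricts each chosen member separately. So in each recorded block, at least a fraction $1/Z$ of the members satisfy their condition. These members form the blocks of a $2$-comb of length $u$, each of size at least $nu^{-2D}/Z\ge n/M$. This proves the assertion.

We now induct on $\ell$. The bound is trivial if $\ell=0$, or if $\ell\ge1$ and $n\le M$. Otherwise the assertion and Lemma 2 give

$$
\kappa_{k\ell}(\mathcal B)\ge t\min\Big\{u^{\ell-1},\sqrt{n/(M^\ell t^2)}\Big\}\ge\min\Big\{u^\ell,\sqrt{n/M^\ell}\Big\}. \qquad∎
$$

### 7.4 The budget as a function of width

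**Proof of Theorem 4.** Theorem 3 with $\gamma=0$ gives $\mathfrak s_\delta\le2\lceil1/\delta\rceil w\le3w/\delta$.

*The lower bound.* Put $\Lambda=\delta^{-1}\log(1+\delta\log w)$, and note that $\Lambda\le\log w$. We must show $\log\mathfrak s_\delta\ge c\Lambda$. Take $K,k$ from Lemma 4 with $\theta=1/2$, and let $\ell=\lceil1/(k\delta)\rceil-1$. Then $k\ell\delta<1$. If $\ell\ge1$, then also $\ell\ge1/(2k\delta)$. Let $C_0$ be a large absolute constant.

*Case I: $\ell=0$.* Here $\delta\ge1/k$, so $\Lambda\le k\log(1+\log w)$. A nonconstant judge gives $\mathfrak s_\delta\ge2$. Lemmas 5 and 2 give $\mathfrak s_\delta\ge\lfloor(\tfrac12\log_2w)^{1/4}\rfloor$. Together these imply the bound.

*Case II: $\ell\ge1$ and $\delta\log w\le C_0$.* Apply Lemmas 4 and 2 to an antichain of size $\min\{w,K^\ell\}$. This gives

$$
\log\mathfrak s_\delta\ge\tfrac14\min\{\log w,\ \ell\log K\}\ge c\log w\ge c\Lambda.
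$$

*Case III: $\ell\ge1$ and $\delta\log w>C_0$.* Apply Lemma 6 with $n=w$ and $u=\lfloor(\delta\log w)^{1/6}\rfloor$. For $C_0$ large enough, $u\ge2$ and $\ell\log M\le C_1u^5/\delta\le\frac12\log w$. By Lemma 2,

$$
\log\mathfrak s_\delta\ge\tfrac12\min\{\ell\log u,\ \tfrac14\log w\}\ge c\Lambda.
$$

*Sharpness of the upper bound.* On $[0,1]^w$, take the judges $\{x:x_a>u\}$ for $a\in[w]$ and $0<u<1$. This class has width $w$. Let $n=\lceil1/\delta\rceil-1\ge2$, and start with independent coordinates uniform on $\{1/n,\dots,1\}$.

For $a\in[w]$ and $i\in[n-1]$, obtain $P_{a,i}$ by moving the mass of coordinate $a$ at $i/n$ to $(i+1)/n$. The judge $\{x_a>i/n\}$ has mean larger by $1/n>\delta$ under $P_{a,i}$ than under any other of these distributions. Hence $\mathfrak s_\delta\ge w(n-1)\ge w/(3\delta)$.

*Sharpness of the lower bound.* Let $D=\lceil\log_2w\rceil\le3\log w$, and order $\{0,1\}^D$ lexicographically. There is a response $y_z$ for each word $z$ of length $D$, and a response $x_v$ for each shorter word $v$. For $z\in\{0,1\}^D$, the judge $h_z$ accepts

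- $y_{z'}$ if $z'\le z$;
- $x_v$ if $z$ extends $v0$, or if $z$ comes after all extensions of $v$.

For $z<z'$ with longest common prefix $v$, we have

$$
y_{z'}\in h_{z'}\setminus h_z,\qquad h_z\setminus h_{z'}=\{x_v\}.
$$

So the judges form an antichain. Keep any $w$ of them.

Apply Lemma 1 with $\gamma=\delta/2$ to a $\delta$-star, and consider a group of sign $+$. Its judges are distinct, so we index its members by their words. If $z<z'$ in the group have longest common prefix $v$, then $P_z(\{x_v\})>\delta/2$. Hence $z$ takes the letter $0$ at fewer than $2/\delta$ of the prefixes where the group branches.

Record the letters of each word at those branching prefixes. This gives a prefix-free code whose words have length at most $D$ and fewer than $2/\delta$ zeros. Padding with ones to length $D$ is injective. So the group has at most $\sum_{j\le2/\delta}\binom Dj$ members. For sign $-$, the same argument applies with the two letters exchanged.

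If $\delta D\ge2$, then $\delta\log w\ge2/3$, and we obtain

$$
\mathfrak s_\delta\le2\lceil2/\delta\rceil\,(e\delta D/2)^{2/\delta}\le e^{C\Lambda}.
$$

If $\delta D<2$, then $\Lambda\ge c\log w$, and (2) gives $\mathfrak s_\delta\le2w\le e^{C\Lambda}$. ∎

**Proof of Theorem 5.** We may assume $\eta<1/2$. Apply Lemma 4 with $\theta=1-2\eta$ and $\ell=\lceil\log_Kw\rceil\le3\log w$ to an antichain of size $w$. By Lemma 2, $\mathfrak s_\delta\ge w^{\theta/2}$ whenever $\delta\le1/(4k\log w)$.

For the example, let $w=n^2$ and $\mathcal X=\{x_1,\dots,x_n,y_1,\dots,y_n\}$, and put

$$
h_{ab}=\{x_a\}\cup\{y_{b'}:b'\ne b\},\qquad a,b\in[n].
$$

These sets are distinct and of equal size, so they form an antichain. Apply Lemma 1 with $\gamma=\delta/2$.

In a group of sign $+$, suppose member $i$ uses the judge $h_{ab}$ and another member uses $h_{ab'}$. Then $P_i(\{y_{b'}\})>\delta/2$. So at most $1+2/\delta$ members share any first index. In a group of sign $-$, the responses $x_a$ show in the same way that at most $1+2/\delta$ members share any second index. Therefore $\mathfrak s_\delta\le2\lceil2/\delta\rceil(1+2/\delta)n\le13n/\delta^2$. ∎

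**Proof of Corollary 4.** Polynomial width gives a polynomial budget by Theorem 3 and Corollary 2.

Conversely, suppose the budget is polynomial. By Theorem 3, each width $w=w(\mathcal H_n)$ is finite, and we may assume $w\ge2$. At $\delta=1/(3+\log w)$, Theorem 4 gives $\mathfrak s_\delta\ge w^c$. Corollary 2 then gives $w^c\le A\,(n(3+\log w))^A$ for a constant $A$ independent of $n$. Hence $w$ is bounded by a polynomial in $n$. ∎

### 7.5 The energy distance

**Proof of Theorem 6.** Constants here may depend on $s$. We use the identity (Székely and Rizzo, 2013)

$$
\mathcal E(F,F')=c_s\int_{\mathbb R^s}|\varphi_F(t)-\varphi_{F'}(t)|^2\,|t|^{-s-1}\,dt, \tag{7}
$$

where $\varphi_F$ is the characteristic function of $F$. Let $\Phi(x)$ be the function $t\mapsto e^{i\langle t,x\rangle}-1$, viewed in the corresponding weighted $L^2$ space over the reals. Then

$$
\sqrt{\mathcal E(F,F')}=\Big\|\int\Phi\,dF-\int\Phi\,dF'\Big\|,\qquad\|\Phi(x)-\Phi(y)\|^2=2|x-y|\le1.
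$$

For each unit vector $v$, the function $\langle v,\Phi(\cdot)\rangle$ has oscillation at most one, so it belongs to $\mathcal H$ after adding a constant. Thus $d_{\mathcal H}=\sqrt{\mathcal E}$.

*Upper bound.* If a bounded subset of a Hilbert space has $\epsilon$-covering numbers $O(\epsilon^{-V})$, its closed convex hull has log covering numbers $O(\epsilon^{-2V/(V+2)})$ (van der Vaart and Wellner, 1996, Theorem 2.6.9; Carl, 1997). The set $\Phi(\mathcal X)$ satisfies this with $V=2s$. Hence

$$
\log\mathfrak s_\delta\le\log\mathfrak n_\delta\le C\delta^{-2s/(s+1)}.
$$

*Lower bound.* Divide $\mathcal X$ into $b^s$ equal cubes, with $b$ even. Fix a smooth $[0,1]$-valued function supported in the interior of $\mathcal X$ and equal to one at its center. Let $\psi_l$ be its rescaled copy on the $l$th cube. For a set $A$ of cubes, put

$$
h_A=c_0\,b^{-(s+1)/2}\sum_{l\in A}\psi_l.
$$

The supports are disjoint. So $h_A$ has $L^2$ norm at most $Cc_0b^{-(s+1)/2}$, and its derivatives of order $s+1$ have $L^2$ norm at most $Cc_0b^{(s+1)/2}$. Plancherel's identity and the Cauchy–Schwarz inequality give $\int|\widehat{h_A}(t)|^2|t|^{s+1}dt\le Cc_0^2$. By Fourier inversion, Cauchy–Schwarz and (7), $h_A\in\mathcal H$ when $c_0$ is small enough.

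Two independent uniform sets of $b^s/2$ cubes share more than three quarters of their cubes with probability at most $e^{-cb^s}$. For large $b$, there are therefore at least $e^{c'b^s}$ such sets of which no two share more than three quarters. For each of them, let $P_A$ be uniform on the centers of the cubes in $A$. For $A'\ne A$,

$$
P_A(h_A)-P_{A'}(h_A)\ge\tfrac14c_0\,b^{-(s+1)/2}.
$$

Taking the largest even $b$ for which the right side exceeds $\delta$ gives $\log\mathfrak s_\delta\ge c\,\delta^{-2s/(s+1)}$ for small $\delta$. Corollary 2 and Remark 1 complete the proof. ∎
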